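# A Short Proof of the Bounds on Set Tolerances

Claude

*Autonomous unpublished manuscript*

**Abstract**

Jäger and Turkensteen bounded the set tolerances of a combinatorial minimization problem in terms of single tolerances. Their result covers objectives of type sum, product (with positive costs) and maximum, and sets that are contained in or disjoint from an optimal solution. We give a short, self-contained proof of the full result that treats upper and lower tolerances together. One lemma shows when a cost change that preserves optimality can be partly undone. A second shows that, for the maximum objective and a finite set tolerance, the largest such change gives all elements of the set the same cost. The second lemma also yields an exact formula for set upper tolerances under the maximum objective.

*Keywords:* Sensitivity analysis, Combinatorial optimization, Set tolerance, Bottleneck problem

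## 1. Introduction

Sensitivity analysis asks how far the data of an optimization problem can move before an optimal solution is lost. When only one cost moves, the answer is a *single tolerance*. Goldengorin, Jäger and Molitor [3] developed the theory of single tolerances for objectives of type sum, product and maximum, and Chistyakov and Pardalos [1] studied more general operations.

When several costs move, the largest possible total change is a *set tolerance*. Set tolerances appeared in [4], and their theory was proved by Jäger and Turkensteen [6]. The definitions were extended to arbitrary sets in [7], and algorithms are studied in [5].

The main result of [6] consists of its Theorems 9 and 17. For a nonempty set $E$ inside an optimal solution (upper tolerances) or disjoint from one (lower tolerances), it states the following:

- The set tolerance of $E$ is at least the largest single tolerance in $E$.
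- For the sum objective, and for the product objective with positive costs, it is at most the sum of the single tolerances.
- For the maximum objective, the set upper tolerance is at least that sum, and the set lower tolerance equals it.

The proof in [6] consists of six separate arguments. The two that are specific to the maximum objective change each cost by its single tolerance. They therefore need these suprema to be attained, and one of them also quotes a formula from [3]. The later paper [7] shortens the proof of the first bound to one line, which we adopt. It keeps the approach of [6] for the upper bottleneck bound, treats lower tolerances separately, and refers to [6] for the sum bound on upper tolerances. These are the proofs known to us.

The purpose of this note is to replace the remaining arguments by two short lemmas, each covering both directions of change. No result on single tolerances and no continuity argument is used.

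The main new step is Lemma 2. Instead of assembling a joint change from single tolerances, it writes down the largest joint change directly. Lemma 1 merges three calculations of [6] into one by cancellation. The role of cancellation in separating sums and products from maxima is emphasized in [1], and comparing bottleneck costs with a threshold is a classical idea [2].

Section 2 fixes the notation, and Section 3 gives an example. Section 4 contains the proof. Section 5 derives two consequences, and Section 6 concludes.

## 2. Notations and Definitions

### 2.1. Combinatorial Minimization Problems

An instance $\mathcal P$ consists of a finite ground set $\mathcal E$, a nonempty family $D$ of nonempty subsets of $\mathcal E$, called *feasible solutions*, and costs $c:\mathcal E\to\mathbb R$. The objective to be minimized over $S\in D$ is one of

$$f_c(S)=\sum_{e\in S}c(e),\qquad f_c(S)=\prod_{e\in S}c(e),\qquad f_c(S)=\max_{e\in S}c(e).$$

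These are called types $\sum$, $\prod$ and MAX. For type $\prod$, all costs must be positive, before and after any change. Thus each objective is nondecreasing in every cost. We use the same formulas for sets outside $D$, with empty sum $0$ and empty product $1$.

### 2.2. Single and Set Tolerances

Fix an optimal solution $S^\star$, put $v=f_c(S^\star)$, and let $E\subseteq\mathcal E$ be nonempty. We always assume one of two cases:

- **Upper case:** $E\subseteq S^\star$. A *change* is a cost function $d$ with $d\ge c$ on $E$ and $d=c$ elsewhere.
- **Lower case:** $E\cap S^\star=\emptyset$. A *change* is a cost function $d$ with $d\le c$ on $E$ and $d=c$ elsewhere.

A change $d$ is *stable* if $S^\star$ is optimal for $f_d$. In particular, $c$ itself is a stable change. The *set tolerance* of $E$ is

$$t(E)=\sup\Big\{\sum_{e\in E}|d(e)-c(e)| \;\Big|\; d\text{ is a stable change}\Big\}\in[0,+\infty].$$

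The *single tolerance* $t(e)=t(\{e\})$ of $e\in E$ is the same supremum, taken over the stable changes that alter only $e$. In the notation of [6], $t$ is $u_{\mathcal P}$ in the upper case and $l_{\mathcal P}$ in the lower case.

As noted in [6], these values do not depend on which optimal solution containing $E$, respectively avoiding $E$, is chosen. Indeed, $f_d(S^\star)=v$ in the lower case. In the upper case $f_d(S^\star)$ equals

$$v+\sum_{e\in E}(d(e)-c(e)),\qquad v\prod_{e\in E}\frac{d(e)}{c(e)},\qquad\text{or}\qquad \max\Big\{v,\max_{e\in E}d(e)\Big\},$$

according to the type. None of these expressions depends on the choice, so neither does stability.

## 3. Motivating Example

The following instance from [6, Example 7] shows both ideas of the proof.

**Example 1.** Let the type be MAX, let $D=\{\{w,x\},\{x,y\},\{w,z\}\}$, and let $c(w)=3$, $c(x)=5$, $c(y)=4$, $c(z)=8$. Take $E=S^\star=\{x,y\}$.

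The solution $\{w,z\}$ avoids $E$ and costs $8$, so no stable change raises $x$ or $y$ above $8$. Raising both to exactly $8$ is stable. Hence $t(E)=3+4=7$, which we have found without computing a single tolerance.

If we now return $x$ to its old cost, $\{w,x\}$ becomes better than $S^\star$. So partly undoing a stable change can destroy stability. We will see that this happens only in the upper case for type MAX.

## 4. Set Upper and Lower Tolerances

We say that $d'$ lies *between* $c$ and $d$ if $d'(e)$ lies in the closed interval with endpoints $c(e)$ and $d(e)$ for every $e\in\mathcal E$.

**Lemma 1.** *Assume the lower case with any type, or the upper case with type $\sum$ or $\prod$. If $d$ is a stable change, then so is every $d'$ between $c$ and $d$.*

**Proof:** Let $S\in D$ and $C=E\cap S\cap S^\star$. Deleting $C$ from both $S^\star$ and $S$ does not affect which of them is cheaper: for types $\sum$ and $\prod$ we cancel common terms, and in the lower case $C$ is empty. Costs in $S^\star\setminus C$ can only have been raised by $d$, and costs in $S\setminus C$ can only have been lowered. Hence

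$$f_{d'}(S^\star\setminus C)\le f_d(S^\star\setminus C)\le f_d(S\setminus C)\le f_{d'}(S\setminus C).$$

Restoring $C$ gives $f_{d'}(S^\star)\le f_{d'}(S)$. □

For the second lemma, let

$$\lambda=\lambda(E)=\min\{f_c(S)\mid S\in D,\ S\cap E=\emptyset\},$$

where $\min\emptyset=+\infty$. Clearly $\lambda\ge v$. For $\mu\in\mathbb R$, let $d_\mu$ be equal to $\mu$ on $E$ and to $c$ elsewhere.

**Lemma 2.** *Let the type be MAX and let $t(E)<+\infty$, in either case. Then $\lambda$ is finite, $d_\lambda$ is a stable change, and every stable change lies between $c$ and $d_\lambda$.*

**Proof:** For every real $\mu$ with $v\le\mu\le\lambda$, the solution $S^\star$ is optimal for $d_\mu$. Indeed, it costs at most $\mu$, while a feasible solution costs at least $\mu$ if it meets $E$ and at least $\lambda$ otherwise.

*Upper case.* As $c\le v$ on $E$, each such $d_\mu$ is a stable change. So $t(E)<+\infty$ forces $\lambda<+\infty$. Solutions avoiding $E$ keep their costs, so every stable change $d$ satisfies

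$$d(e)\le f_d(S^\star)\le\lambda\qquad\text{for all }e\in E.\tag{1}$$

*Lower case.* Here $\lambda=v$, since $S^\star$ avoids $E$. A change $d$ is stable exactly when every feasible solution contains an element of $d$-cost at least $v$. If a stable $d$ had $d(e)<v$ for some $e\in E$, we could therefore lower $d(e)$ without bound and keep stability, contrary to $t(E)<+\infty$. So every stable change is at least $\lambda$ on $E$. Applied to $c$, this also shows that $d_\lambda$ is a change. □

The following theorem contains all parts of Theorems 9 and 17 of [6], including infinite values.

**Theorem 1 (Jäger and Turkensteen).** *Let $S^\star$ be an optimal solution of $\mathcal P$, and let $E\subseteq\mathcal E$ be nonempty with $E\subseteq S^\star$ (upper case) or $E\cap S^\star=\emptyset$ (lower case).*

**a)** *In both cases and for all three types, $\max_{e\in E}t(e)\le t(E)$.*

**b)** *In the lower case for all three types, and in the upper case for types $\sum$ and $\prod$, we have $t(E)\le\sum_{e\in E}t(e)$.*

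**c)** *In both cases for type MAX, $\sum_{e\in E}t(e)\le t(E)$.*

*In particular, $t(E)=\sum_{e\in E}t(e)$ in the lower case for type MAX.*

**Proof:**

**a)** A stable change of $e$ alone is a stable change of $E$.

**b)** Let $d$ be a stable change and $e\in E$. By Lemma 1, it stays stable when all costs except that of $e$ are reset to $c$. Thus $|d(e)-c(e)|\le t(e)$. Sum over $e$ and take the supremum over $d$.

**c)** We may assume $t(E)<+\infty$. By Lemma 2, no stable change moves $e$ by more than $|\lambda-c(e)|$, and $d_\lambda$ attains all these bounds at once. Hence

$$\sum_{e\in E}t(e)\le\sum_{e\in E}|\lambda-c(e)|=t(E).\tag{2}$$

The last assertion combines b) and c). □

## 5. Computation and Discussion of Set Tolerances

In [6, Section 8] it is asked how set tolerances can be computed exactly. For upper tolerances of type MAX, the proof above gives an answer.

**Corollary 1.** *Let the type be MAX, and let $E$ be a nonempty subset of an optimal solution. Then*

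$$u_{\mathcal P}(E)=\sum_{e\in E}\big(\lambda(E)-c(e)\big).$$

*In particular, $u_{\mathcal P}(E)=+\infty$ if and only if $E$ meets every feasible solution.*

**Proof:** If $u_{\mathcal P}(E)$ is finite, this is the equality in (2). Inequality (1) holds without any finiteness assumption, so $u_{\mathcal P}(E)=+\infty$ forces $\lambda(E)=+\infty$. □

Thus it suffices to solve one bottleneck problem in which the elements of $E$ are forbidden. For $|E|=1$ this is the formula of [3], and the calculation is carried out for one two-element set in [6, Example 9]. We claim no priority for the general formula. It also identifies the gap in Theorem 1c): when $u_{\mathcal P}(E)$ is finite,

$$u_{\mathcal P}(E)-\sum_{e\in E}u_{\mathcal P}(e)=\sum_{e\in E}\big(\lambda(E)-\lambda(\{e\})\big).$$

**Remark 1.** In [7], the lower tolerance of an arbitrary set $E$ is defined as the supremum of the total decreases on $E$ that preserve the optimal value $v$. Theorem 5 of [7] extends the lower case of Theorem 1 to this definition.

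That extension needs no separate proof. Add a new element $z$ of cost $v$ and a new feasible solution $\{z\}$. This solution is optimal and avoids $E$. It stays optimal after a decrease on $E$ exactly when the original problem keeps the optimal value $v$. Now apply Theorem 1 with $S^\star=\{z\}$.

## 6. Conclusions and Future Work

The two comparisons between a set tolerance and the sum of the single tolerances each have one cause. The sum is an upper bound when stable changes can be partly undone. It is a lower bound when one stable change moves every element as far as any stable change can. Finite lower tolerances of type MAX have both properties, which explains their additivity.

A natural next question is which other operations from the framework of [1] have one of these two properties.
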